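# False Ignition in ENPINN: The Sharp Condition on the Test Function for a Planar Thermal Explosion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The ENPINN method of Maity, Das, Patawari and Jagtap minimizes the spatial $H^1$ norm of the PDE residual multiplied by a test function $V$ that vanishes on the boundary. Its error analysis concerns linear problems, while its motivating application is thermal explosion, with source $\sigma e^{\gamma u}$. We determine how far an error estimate can be extended to this model. We work on the unit square, with constant convection, zero data, fixed parameters, Lipschitz $V$ and an exactly integrated loss.

For every $V$ of class $C^{1,\alpha}$ up to the boundary, we construct tanh networks that satisfy the initial and boundary conditions exactly and whose loss tends to zero, but which converge to a wrong solution. That solution explodes at a prescribed time at which the true solution is still bounded.

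Let $\rho$ be the distance to the boundary. Under exact constraints, and for positive $V$ with $|\nabla V|\le CV/\rho$, we prove that vanishing loss implies convergence if and only if $V\ge c\rho/\log(1/\rho)$. In that case an energy-norm estimate holds for small loss. If the initial condition is instead penalized in $H^s$ with $s<1$, every test function fails, whereas $s=1$ restores the same threshold.

**Keywords:** physics-informed neural network, test function, thermal explosion, energy norm, blow-up.

## 1. Introduction

Physics-informed neural networks (PINNs) approximate the solution of a PDE by making its residual small [2]. Their error analysis rests on a stability property: a small loss must force a small error. Each modification of the loss requires this property to be checked again.

Two modifications are used for problems with steep gradients. Gradient-enhanced PINNs (gPINNs) also penalize derivatives of the residual [3], and weighted losses reduce the influence of boundary layers [4, 5]. Maity et al. [1] combine the two. Their ENPINN loss contains $VR$ and $\nabla(VR)$, where $R$ is the residual and $V\in H^1_0$. The variant containing only $VR$ is called WLPINN. They state $L^2$ and energy-norm estimates for a linear problem [1, Theorems 5.1 and 5.5], reached by linearization under a sign condition on the source. They then apply the method to the source $\sigma e^{\gamma u}$ [1, Example 6.2], which violates that condition. They also propose looking for better, possibly learned, test functions.

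Earlier results do not decide which test functions are safe for this model. The semilinear estimates of Mishra and Molinaro [6] use an unweighted residual and a globally Lipschitz source. The closest negative results have other causes: an $L^2$ boundary penalty [7], an $L^p$ residual with $p$ too small for a high-dimensional Hamilton–Jacobi–Bellman equation [8], or a finite collocation set [9]. Our main counterexample is planar, has exact initial and boundary values, and involves no quadrature. Its cause is the test function, since the unweighted loss is reliable in the same setting.

A smooth test function vanishes to higher order at a corner, so a tiny hot spot can be placed there at almost no cost. We tune its amplitude so that it survives until a prescribed time and explodes then.

This construction draws on the theory of superlinear heat equations. Tuning an amplitude to a threshold goes back to Ni, Sacks and Tavantzis [10], and the resulting limit resembles the non-uniqueness example of Haraux and Weissler [11]. The argument needs a bound on solutions that is independent of their initial data. For power-like sources, such bounds and the continuity of the blow-up time are studied in [12, 13]. For the planar exponential source, see [14] on global solutions and [15] on radial blow-up. Our solutions are neither global nor radial, so we prove the required bound directly.

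For the model (1) below, with fixed parameters and Lipschitz test functions, our contributions are as follows.

- **False explosions.** With exact initial and boundary values, the ENPINN loss does not control even the $L^2$ error if $V\in C^{1,\alpha}(\overline\Omega)$. With the $L^2$ initial penalty of [1], it fails for every test function (Theorem 5.1).
- **An energy estimate.** Suppose that $V\ge c\rho/\log(1/\rho)$, the boundary values are exact, and the initial values are exact or penalized in $H^1$. Then a small loss controls the energy error, with no assumed bound on the network (Theorem 5.2).
- **Sharpness.** For positive $V$ with $|\nabla V|\le CV/\rho$, these conditions on $V$ and on the Sobolev index of the initial penalty are also necessary (Theorem 5.3).
- **The role of the nonlinearity.** The weaker condition $V\ge c\rho^2$ prevents underestimation of the temperature. For globally Lipschitz sources it controls the whole error (Proposition 5.4).

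Section 2 states the model and the published tools that we use. Section 3 defines the networks and the loss. Section 4 gives the bounds on solutions, and Section 5 contains the main theorems. Section 6 treats particular test functions, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Mathematical Formulation and Properties of the Solution

### 2.1. The Governing Problem

Let $\Omega=(0,1)^2$ and $\rho(x)=\operatorname{dist}(x,\partial\Omega)\le 1/2$. Fix $\varepsilon,\sigma,\gamma>0$, $\mu\ge0$ and a constant vector $a\in\mathbb R^2$. We consider

$$
u_t-\varepsilon\Delta u+\mu\, a\cdot\nabla u=\sigma e^{\gamma u}\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=0. \tag{1}
$$

The equation in [1, Example 6.2] has $a=(1,1)$. Let $T^*\in(0,\infty]$ be the lifespan of $u$. Fix $0<T<T^*$, put $Q=\Omega\times(0,T)$, and define

$$
\|e\|_E^2=\varepsilon\|\nabla e\|_{L^2(Q)}^2+\|e\|_{L^2(Q)}^2 .
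$$

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Constants $c,C>0$ may depend on the parameters of (1), on $T$ and on $V$.

Replacing $u$ by $\gamma u(x,t/\varepsilon)$ and renaming $\sigma$ and the times, we may assume that the equation is

$$
u_t+Lu=\sigma e^u,\qquad L=-\Delta+b\cdot\nabla,\qquad b=\mu a/\varepsilon . \tag{2}
$$

This changes all norms and losses only by fixed factors.

### 2.2. Properties of the Flow

We use the following standard facts; see [16].

With domain $H^2\cap H^1_0$, the operator $L$ is self-adjoint for the measure $dm=e^{-b\cdot x}dx$, and $\int wLv\,dm=\int\nabla v\cdot\nabla w\,dm$. Moreover,

$$
L(e^{b\cdot x/2}z)=e^{b\cdot x/2}(-\Delta+|b|^2/4)z. \tag{3}
$$

The semigroup $S(t)=e^{-tL}$ is a contraction on $L^\infty$. Its kernel is positive and is at most $C$ times the Dirichlet heat kernel. In particular, $\|S(t)f\|_\infty\le Ct^{-1/2}\|f\|_2$. If $w_t+Lw=F\in L^2(Q)$, with zero boundary values and $w(0)\in H^1_0$, then

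$$
\frac{d}{dt}\int|\nabla w|^2dm\le\frac12\int F^2dm. \tag{4}
$$

Let $X_+$ be the set of nonnegative functions in $C(\overline\Omega)\cap H^1_0(\Omega)$. For $w\in X_+$, let $\Phi_tw\in X_+$ be the Dirichlet solution of (2) with initial value $w$, and let $\tau(w)$ be its lifespan. The flow preserves order and depends continuously on $w$ in the maximum norm. The lifespan is lower semicontinuous. Comparison with $y'=\sigma e^y$ gives

$$
\|\Phi_tw\|_\infty\ge\log\frac1{\sigma(\tau(w)-t)}\qquad\text{if }t<\tau(w)<\infty. \tag{5}
$$

Define

$$
A(v)=\int|\nabla v|^2dm,\qquad M(v)=\sigma\int e^v dm,\qquad J=\tfrac12A-M,\qquad D(v)=\int(\sigma e^v-Lv)^2dm .
$$

Along the flow, $v(t)\in H^2$ for almost every $t$, and $J(v(t))$ is absolutely continuous with derivative $-D(v(t))$.

We also use three inequalities.

**Hardy.** If $f\in H^1(\Omega)$ and $f/\rho\in L^2$, then $f\in H^1_0$. Every $f\in H^1_0(\Omega)$ satisfies $\|f/\rho\|_2\le2\|\nabla f\|_2$.

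**Moser–Trudinger [17].** For bounded open $E\subset\mathbb R^2$ and $0\ne f\in H^1_0(E)$, one has $\int_E\exp(4\pi f^2/\|\nabla f\|_2^2)\le C_0|E|$, with an absolute constant $C_0$. Hence, for $p>0$,

$$
\int_Ee^{p|f|}\le C_0|E|\exp\big(p^2\|\nabla f\|_2^2/16\pi\big). \tag{6}
$$

**Shafrir's sup + inf inequality [18].** Let $z$ be a bounded solution of $-\Delta z=k(x)e^z$ in the unit disc, where $0<k_0\le k(x)\le k_1$. Then

$$
z(0)+C_1\inf z\le C_2, \tag{7}
$$

where $C_1\ge1$ and $C_2$ depend only on $k_0$ and $k_1$.

## 3. Formulation of ENPINN

### 3.1. Network Architecture

Put $\beta(x)=x_1(1-x_1)x_2(1-x_2)$, and let $\mathcal N(x,t)$ range over tanh networks with one hidden layer of arbitrary width. We call $\beta\mathcal N$ a *boundary-exact network* and $t\beta\mathcal N$ a *fully exact network*. Both belong to

$$
\mathcal X=C(\overline Q)\cap H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0).
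$$

Our positive results hold on all of $\mathcal X$, so they also cover deep networks.

### 3.2. Residual and Loss Function

A *test function* is a Lipschitz function $V$ on $\overline\Omega$ that vanishes on $\partial\Omega$. It is *regular* if $V>0$ in $\Omega$ and $|\nabla V|\le CV/\rho$ almost everywhere. For $v\in\mathcal X$ and $s\in[0,1]$, set

$$
R(v)=v_t+Lv-\sigma e^v,\qquad \ell_V(v)=\|VR(v)\|_{L^2(0,T;H^1(\Omega))}\in[0,\infty],
$$

$$
\mathcal L_{V,s}(v)=\ell_V(v)^2+\|v(0)\|_{H^s(\Omega)}^2 .
$$

For $s=0$, this is the loss [1, (15)] with its quadrature sums replaced by integrals. The boundary term vanishes on $\mathcal X$, and fixed positive penalty coefficients do not affect our statements. Since $|V|\le C\rho$, Hardy's inequality gives

$$
\|VR(v)/\rho\|_{L^2(Q)}\le2\ell_V(v). \tag{8}
$$

Write $\|r\|_*=\|r\|_{L^2(Q)}+\|\rho\nabla r\|_{L^2(Q)}$. Then $\|Vr\|_{L^2(0,T;H^1)}\le C\|r\|_*$ for every test function. The next lemma turns our examples into networks.

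**Lemma 3.1.** *Let $v\in\mathcal X$ satisfy $v(0)\in C_c^\infty(\Omega)$ and $R(v)\in L^\infty(Q)\cap L^2(0,T;H^1)$. There are boundary-exact networks $v_k$ such that*

$$
\|v_k-v\|_{L^\infty(Q)}+\|v_k(0)-v(0)\|_{H^1}+\|R(v_k)-R(v)\|_*\to0 .
$$

*If $v(0)=0$, fully exact networks can be used instead.*

The proof is in Appendix B.

## 4. Bounds of Solutions and Existence of False Explosions

### 4.1. A Bound Independent of the Initial Data

We begin with two elliptic estimates.

**Lemma 4.1.** *Every nonnegative $v\in H^2\cap H^1_0$ satisfies $A(v)+M(v)\le C(1+D(v))^{2/3}$.*

**Lemma 4.2.** *Let $v\in H^2\cap H^1_0$ be nonnegative. Suppose that $J(v)-J(w)\le K$ for all $w\in X_+$ with $w\le v$. Then $\|e^v\|_2^2\le C_K(1+D(v))$.*

The first lemma bounds $J$ along any solution that survives for a fixed time. By comparison, all smaller data also survive, and this supplies the hypothesis of the second lemma.

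**Theorem 4.3.** *For each $\delta>0$ there is $C_\delta$ such that*

$$
\|\Phi_tw\|_\infty\le C_\delta\qquad\text{for all }w\in X_+\text{ and }\delta\le t<\tau(w)-\delta .
$$

These three statements are proved in Appendix A.

### 4.2. Existence of False Explosions

Let $0\le t_0<t_1<T^*$. A *false explosion on $(t_0,t_1)$* is a function $U\in C(\overline\Omega\times(t_0,t_1))$ that solves (2) classically in $\Omega\times(t_0,t_1)$, vanishes on $\partial\Omega$, and satisfies

$$
U>u\ \text{ in }\Omega\times(t_0,t_1),\qquad \|U(t)\|_\infty\to\infty\ \text{ as }t\uparrow t_1 .
$$

The true solution $u$ is bounded on $[0,t_1]$. We make no assertion about the trace of $U$ at $t_0$.

**Proposition 4.4.** *Let $s_n\ge t_0$ with $s_n\to t_0$, and let $\psi_n\in X_+$ with $\tau(\psi_n)\to0$. Along a subsequence, there are $\theta_n\in(0,1)$ such that*

$$
z_n(t)=\Phi_{t-s_n}\big(u(s_n)+\theta_n\psi_n\big)
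$$

*exists on $[s_n,t_1]$ and converges to a false explosion on $(t_0,t_1)$. The convergence is uniform on $\overline\Omega\times I$ for every compact $I\subset(t_0,t_1)$.*

*Proof.* Put $T_n(\theta)=s_n+\tau(u(s_n)+\theta\psi_n)$. This function is nonincreasing and lower semicontinuous. For large $n$,

$$
T_n(0)=T^*>t_1>s_n+\tau(\psi_n)\ge T_n(1).
$$

Therefore $\{\theta\in[0,1]:T_n(\theta)>t_1\}=[0,\theta_n^*)$ for some $\theta_n^*\in(0,1]$, and $T_n(\theta_n^*)\le t_1$. Let $z_n^*$ be the solution with parameter $\theta_n^*$.

Suppose that $T_n(\theta_n^*)<t_1$, and choose $\delta>0$ with $s_n+\delta<T_n(\theta_n^*)<t_1-\delta$. By Theorem 4.3, all solutions with $\theta<\theta_n^*$ are bounded by $C_\delta$ on $[s_n+\delta,t_1-\delta]$. Continuous dependence gives the same bound for $z_n^*$ on $[s_n+\delta,T_n(\theta_n^*))$. This contradicts (5). Hence $z_n^*$ blows up exactly at $t_1$.

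By Theorem 4.3, the $z_n^*$ are bounded on each compact subinterval of $(t_0,t_1)$, uniformly for large $n$. After the substitution (3) and odd reflection in the sides, interior parabolic estimates give equicontinuity. Thus a subsequence converges, in the stated sense, to a solution $U\ge u$. Inequality (5) passes to the limit:

$$
\|U(t)\|_\infty\ge-\log\big(\sigma(t_1-t)\big).
$$

By forward uniqueness, $U(t)\ne u(t)$ for every $t\in(t_0,t_1)$. Consequently $(U-u)(t')\ge S(t'-t)(U-u)(t)>0$ in $\Omega$ whenever $t_0<t<t'<t_1$.

Finally, choose $\theta_n<\theta_n^*$ so close to $\theta_n^*$ that $|z_n-z_n^*|\le1/n$ for $s_n\le t\le t_1-1/n$. ∎

## 5. Error Estimation and Its Limits

### 5.1. Failure of the Estimate in the $L^2$ Norm

For $x\in\Omega$, put $\lambda=\rho(x)/2$ and $B=B(x,\lambda)$. Define the *ignition cost*

$$
\mathcal I_V(x)=\log(1/\lambda)\,\big(\lambda^{-1}\|V\|_{L^\infty(B)}+\|\nabla V\|_{L^\infty(B)}\big).
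$$

**Theorem 5.1.** *Let $V$ be a test function and let $0\le t_0<T\le t_1<T^*$. In each case below, there are networks $v_n$ and a false explosion $U$ on $(t_0,t_1)$ such that $v_n\to U$ uniformly on $\overline\Omega\times I$ for every compact $I\subset(t_0,T)$. In particular,*

$$
\liminf_{n\to\infty}\|v_n-u\|_{L^2(Q)}>0 .
$$

*(a) If $\liminf_{\rho(x)\to0}\mathcal I_V(x)=0$, the networks can be chosen fully exact with $\ell_V(v_n)\to0$. This applies to every test function in $C^{1,\alpha}(\overline\Omega)$, $0<\alpha\le1$.*

*(b) For arbitrary $V$, they can be chosen fully exact with WLPINN loss $\|VR(v_n)\|^2_{L^2(Q)}\to0$.*

*(c) For arbitrary $V$, $t_0=0$ and $0\le s<1$, they can be chosen boundary-exact with $\mathcal L_{V,s}(v_n)\to0$.*

The proof is in Appendix B. In these cases, no estimate of the form $\|v-u\|_{L^2(Q)}\le F(\text{loss})$ with $F(r)\to0$ as $r\to0$ can hold.

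### 5.2. Error Estimate in the Energy Norm

**Theorem 5.2.** *Let $V$ be a test function with $V\ge c\rho/\log(1/\rho)$. There are $\eta_0,C>0$ such that every $v\in\mathcal X$ with $\eta:=\mathcal L_{V,1}(v)^{1/2}\le\eta_0$ satisfies*

$$
\|v-u\|_E\le C\eta .
$$

*If also $v(0)=0$, then $|v-u|\le C\eta\log(1/\rho)$ throughout $Q$.*

*The energy estimate also holds for the unweighted loss, that is, with $\eta=\|R(v)\|_{L^2(Q)}+\|v(0)\|_{H^1}\le\eta_0$.*

The proof is in Appendix C. The two theorems together give the exact threshold.

**Theorem 5.3.** *Let $V$ be a regular test function and let $s\in[0,1]$. The following are equivalent.*

1. *Every sequence of boundary-exact or fully exact networks with $\mathcal L_{V,s}\to0$ converges to $u$ in $L^2(Q)$.*
2. *There is $C$ such that $\|v-u\|_E^2\le C\mathcal L_{V,s}(v)$ for all $v\in\mathcal X$ with sufficiently small loss.*
3. *One has $s=1$ and*
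$$
\inf_{x\in\Omega}\frac{V(x)\log(1/\rho(x))}{\rho(x)}>0. \tag{9}
$$

*If statements 1 and 2 are restricted to fully exact networks, each is equivalent to (9) alone.*

*Proof.* Statement 3 implies statement 2 by Theorem 5.2, and statement 2 implies statement 1. If $s<1$, statement 1 fails by Theorem 5.1(c).

Suppose that (9) fails. Since $V$ is continuous and positive in $\Omega$, a minimizing sequence approaches $\partial\Omega$. Regularity gives $|\nabla\log V|\le C/\rho$. Hence $V\le CV(x)$ and $|\nabla V|\le CV(x)/\rho(x)$ on $B(x,\rho(x)/2)$. It follows that

$$
\mathcal I_V(x)\le C\,V(x)\log(1/\rho(x))/\rho(x),
$$

so statement 1 fails by Theorem 5.1(a).

That counterexample is fully exact, and the loss of a fully exact network does not depend on $s$. This proves the last assertion. ∎

### 5.3. A One-Sided Estimate

**Proposition 5.4.** *If $V$ is a test function with $V\ge c\rho^2$, then every $v\in\mathcal X$ satisfies*

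$$
\|(u-v)_+\|_E^2\le C\mathcal L_{V,0}(v).
$$

*If $\sigma e^u$ is replaced by a globally Lipschitz source, in both the equation and the residual, then the same bound holds for $\|u-v\|_E^2$.*

*Proof.* Write $R=R(v)$. By (8), $\|\rho R\|_{L^2(Q)}\le C\ell_V(v)$. Test the equation for $u-v$ with $p=(u-v)_+$ in $L^2(dm)$. We have

$$
(e^u-e^v)p\le e^up^2,\qquad \Big|\int Rp\,dm\Big|\le C\|\rho R\|_2\|\nabla p\|_2,
$$

where the second bound is Hardy's inequality. Since $u$ is bounded on $Q$, Young's and Gronwall's inequalities give the claim. For a globally Lipschitz source, test with $u-v$ instead. ∎

## 6. Examples

**Example 6.1 (The product bubble).** The function $V=\beta$ satisfies $V\ge\rho^2/4$, so it controls the energy error for globally Lipschitz sources. However, $\mathcal I_\beta(2\lambda,2\lambda)\le C\lambda\log(1/\lambda)$, so it admits false explosions for (1).

Theorem 5.1(a) also covers any fixed learned test function of the form $\beta$ times a tanh network. Approximating each $v_n$ in $C^3(\overline Q)$ by a plain tanh network gives the same failure for unconstrained networks, with the initial and boundary penalties of [1].

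**Example 6.2 (The logarithm is sharp).** The test functions $V=\rho/(\log(1/\rho))^{q}$, $q\ge0$, are regular. For fully exact networks, vanishing loss implies convergence precisely when $q\le1$.

**Example 6.3 (A repair).** Let

$$
V(x)=\Big(\frac1{x_1(1-x_1)}+\frac1{x_2(1-x_2)}\Big)^{-1}.
$$

This is an approximate distance function of the kind used in [20] to impose boundary values. It is Lipschitz, smooth in $\Omega$, and at least $\rho/4$. Thus Theorem 5.2 applies. By Theorem 5.1(a), no reliable test function can be $C^{1,\alpha}$ up to the corners.

## 7. Conclusions

For the planar thermal explosion model (1), we have found the limits of an ENPINN error estimate.

- Among regular test functions, and with exact constraints, the threshold is $\rho/\log(1/\rho)$.
- Every test function that is smooth on the closed square admits false explosions, although the unweighted loss does not.
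- Among the initial penalties $H^s$, $0\le s\le1$, only $s=1$ is sufficient.

Our constants, and the size of the false solution's error, depend on $\varepsilon$ and $\mu$. The counterexamples are minimizing sequences with unrestricted widths and weights, and we do not claim that a particular optimizer produces them. They show that, in the cases of Theorem 5.1, the value of the loss alone cannot certify a predicted ignition.

## Appendix A. Bounds of Solutions

### Proof of Lemma 4.1

Put $g=\sigma e^v-Lv$, $h=g+b\cdot\nabla v$ and $Y=2+A+D$. Then

$$
-\Delta v=\sigma e^v-h,\qquad\|h\|_2^2\le CY. \tag{A.1}
$$

*Step 1: the boundary flux.* We use the Rellich–Pohozaev identity, a classical source of a priori bounds [21]. Let $N=\|\partial_\nu v\|_{L^2(\partial\Omega)}$ and $\xi=x-(\frac12,\frac12)$. Since $\xi\cdot\nu=\frac12$ on $\partial\Omega$,

$$
\tfrac14N^2=\int\Delta v\;\xi\cdot\nabla v\,dx=2\sigma\int(e^v-1)\,dx+\int h\,\xi\cdot\nabla v\,dx\le C(M+Y).
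$$

Integrating (A.1) gives $M\le C(N+\sqrt Y)$. These two inequalities imply

$$
M+N\le C\sqrt Y. \tag{A.2}
$$

Let $H=v(x_0)=\max v$ and $\lambda=e^{-H/2}$. Steps 2–4 prove that

$$
H\le C\log Y. \tag{A.3}
$$

This is clear if $\lambda\ge c_1/Y$, where $c_1\in(0,1]$ is a small constant fixed below. Assume therefore that $\lambda<c_1/Y$.

We shall use the following fact twice. On a disc $B$ of radius $r$, the solution $w\in H^1_0(B)$ of $-\Delta w=f$ satisfies

$$
\|w\|_{L^\infty(B)}\le Cr\|f\|_{L^2(B)}. \tag{A.4}
$$

*Step 2: mass near the maximum.* Extend $v$ by zero. Since $\partial_\nu v\le0$, the extension satisfies

$$
-\Delta v\le f:=(\sigma e^H+|h|)\mathbf 1_\Omega
$$

in distributions on $\mathbb R^2$. On $B=B(x_0,\lambda)$, the corresponding solution in (A.4) satisfies $0\le w\le C(\lambda^2e^H+\lambda\sqrt Y)\le C$. The function $v-w$ is subharmonic, so the mean of $v$ over $B$ is at least $H-C$.

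Jensen's inequality gives $\int_Be^v\ge2c_0$, with $c_0>0$ independent of $c_1$. The part of $B$ outside $\Omega$ contributes at most $\pi c_1^2$. Requiring $\pi c_1^2\le c_0$, we obtain $\int_{B\cap\Omega}e^v\ge c_0$.

*Step 3: distance from the boundary.* Only (A.1), (A.2) and Step 2 are used here, so we may assume that the side nearest to $x_0$ is $\{x_1=0\}$. Put

$$
d=\rho(x_0)+\lambda,\qquad p=(-d,x_{0,2}),\qquad\chi(x)=\frac{d(x_1+d)}{|x-p|^2}.
$$

The function $\chi$ is positive and harmonic near $\overline\Omega$. It is at least $1/4$ on $B\cap\Omega$, where $|x-p|\le2d$.

Also $\chi\le d/|x-p|$, so the integral of $\chi^2$ over any horizontal or vertical segment in $\overline\Omega$ is at most $\pi d$. Hence $\|\chi\|_2+\|\chi\|_{L^2(\partial\Omega)}\le C\sqrt d$. Green's formula gives

$$
\frac{\sigma c_0}4\le\sigma\int e^v\chi\,dx=\int h\chi\,dx-\int_{\partial\Omega}\chi\,\partial_\nu v\le C\sqrt{dY}.
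$$

Thus $d\ge c_2/Y$, with $c_2>0$ independent of $c_1$. Requiring also $c_1\le c_2/2$, we find $\rho(x_0)\ge r:=c_1/Y$.

*Step 4: the height.* Solve $-\Delta w=h$ in $B(x_0,r)$ with zero boundary values. By (A.4), $|w|\le C$. On the unit disc, the function

$$
z(y)=(v+w)(x_0+ry)+2\log r
$$

satisfies $-\Delta z=\sigma e^{-w(x_0+ry)}e^z$ and $\inf z\ge2\log r-C$. By (7), $H\le C+C\log(1/r)$. This proves (A.3).

*Step 5: conclusion.* By (A.2) and (A.3),

$$
A=\int v(\sigma e^v-g)\,dm\le H(M+C\sqrt D)\le C\sqrt Y\log Y .
$$

Therefore $A+M\le CY^{2/3}\le C(1+D)^{2/3}+A/2$. ∎

### Proof of Lemma 4.2

The argument is a finite-perturbation analogue of the estimate for stable solutions in [22]. Again put $g=\sigma e^v-Lv$.

For $k\ge0$, let $z=(v-k)_+$ and take $w=v-z/2$. Then

$$
K\ge J(v)-J(w)=\tfrac38\int|\nabla z|^2dm-\sigma\int e^v(1-e^{-z/2})\,dm .
$$

Testing the equation $Lv=\sigma e^v-g$ with $z$ gives

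$$
\int|\nabla z|^2dm=\int(\sigma e^v-g)z\,dm. \tag{A.5}
$$

Hence, with $q(z)=e^{-z/2}-1+\frac38z$,

$$
\sigma\int e^vq\big((v-k)_+\big)\,dm\le K+\int|g|(v-k)_+\,dm. \tag{A.6}
$$

Define $P(z)=\frac23e^{-z/2}+\frac38z-\frac58$. Then $P-P'=q$, $P(0)=\frac1{24}$, and $\frac1{24}\le P'\le\frac38$ on $[0,\infty)$. In particular, $(1+z)/24\le P(z)\le1+z$.

Define $\kappa\ge6$ by $e^\kappa=e^6+D$, and put

$$
y=(v-\kappa)_+,\qquad W=e^{\min(v,\kappa)}(1+y)\le e^v .
$$

Direct integration gives

$$
\int_0^\kappa q\big((v-k)_+\big)e^kdk=e^{\min(v,\kappa)}P(y)-P(v)\ge\frac W{24}-(1+v),
$$

$$
\int_0^\kappa(v-k)_+e^kdk=W-(1+v)\le W .
$$

Where $v\ge6$, we have $1+v\le(1+\min(v,\kappa))(1+y)\le7e^{-6}W\le W/48$.

Multiply (A.6) by $e^k$ and integrate over $(0,\kappa)$. Put $I=\int e^vW\,dm$. Since $W^2\le e^vW$, we obtain

$$
\frac\sigma{48}I\le C+Ke^\kappa+\sqrt{DI}.
$$

Thus $I\le C_Ke^\kappa$.

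On the open set $E=\{v>\kappa\}$, we have $e^vW=e^{2\kappa}e^y(1+y)$. It follows that

$$
|E|+\|y\|_2^2\le C_Ke^{-\kappa},\qquad\int e^vy\,dm\le C_K .
$$

Now (A.5) with $k=\kappa$ gives $\|\nabla y\|_2^2\le C_K(1+\sqrt D\,e^{-\kappa/2})\le C_K$. Since $y\in H^1_0(E)$, inequality (6) yields

$$
\int_Ee^{2v}=e^{2\kappa}\int_Ee^{2y}\le C_Ke^{2\kappa}|E|\le C_Ke^\kappa .
$$

Outside $E$ we have $e^{2v}=e^vW$, whose integral is at most $CI$. Hence $\|e^v\|_2^2\le C_Ke^\kappa\le C_K(1+D)$. ∎

### Proof of Theorem 4.3

Let $v$ be a nonnegative solution on $[0,\bar t\,]$, and put $j(t)=J(v(t))$. By Lemma 4.1, there is $j_0$ such that $j'\le-c|j|^{3/2}$ almost everywhere on $\{|j|\ge j_0\}$.

The function $j$ is nonincreasing. If $j(t)>j_0$, integrate the differential inequality over $[0,t]$. If $j(t)<-j_0$, integrate it over $[t,\bar t\,]$. This gives

$$
j(t)\le C(1+t^{-2})\quad(0<t\le\bar t\,),\qquad j(t)\ge-C\big(1+(\bar t-t)^{-2}\big)\quad(0\le t<\bar t\,). \tag{A.7}
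$$

After shifting time and renaming $\delta$, it suffices to bound $v(3\delta)$ for a solution on $[0,4\delta]$. Constants may now depend on $\delta$.

By (A.7), $|j|\le C$ on $[\delta,3\delta]$. Hence $\int_\delta^{3\delta}D(v(t))\,dt\le C$.

Let $t\in[\delta,3\delta]$, and let $w\in X_+$ satisfy $w\le v(t)$. Comparison gives $\tau(w)>\delta$. Applying (A.7) to the solution starting from $w$, we obtain $J(w)\ge-C$. Thus Lemma 4.2 applies to $v(t)$ for almost every such $t$, with a common $K$. Consequently,

$$
\int_\delta^{3\delta}\|e^{v(t)}\|_2^2\,dt\le C .
$$

Choose $t'\in(\delta,2\delta)$ with $D(v(t'))\le C$. Lemma 4.1 bounds $A(v(t'))$, and then (4) bounds $A(v(t))$ on $[2\delta,3\delta]$. By (6), $\|e^{v(t)}\|_2\le C$ on that interval. Duhamel's formula now gives

$$
\|v(3\delta)\|_\infty\le C\delta^{-1/2}\|v(2\delta)\|_2+C\int_{2\delta}^{3\delta}(3\delta-t)^{-1/2}dt\le C .\qquad∎
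$$

## Appendix B. Construction of the Networks

### Proof of Lemma 3.1

The function $F=\sigma e^v+R(v)$ belongs to $L^\infty(Q)\cap L^2(0,T;H^1)$. Choose cutoffs $0\le\chi_k\le1$ with $\chi_k=0$ for $\rho<1/k$, $\chi_k=1$ for $\rho>2/k$, and $\rho|\nabla\chi_k|\le C$. Then $\|(1-\chi_k)F\|_*\to0$. Cutting off in time and mollifying, we obtain uniformly bounded $F_k\in C_c^\infty(Q)$ with $\|F_k-F\|_*\to0$.

Solve $\partial_tw_k+Lw_k=F_k$, with $w_k(0)=v(0)$ and zero boundary values. By (4), $w_k\to v$ in $L^2(0,T;H^1)$. Since the $F_k$ are uniformly bounded, $F_k\to F$ in $L^4(0,T;L^2)$. Therefore

$$
\|(w_k-v)(t)\|_\infty\le C\int_0^t(t-t')^{-1/2}\|(F_k-F)(t')\|_2\,dt'\to0
$$

uniformly in $t$. It follows that $e^{w_k}\to e^v$ in $L^2(0,T;H^1)$. Hence

$$
\|R(w_k)-R(v)\|_*=\|F_k-F-\sigma(e^{w_k}-e^v)\|_*\to0 .
$$

By (3) and odd reflection, $e^{-b\cdot x/2}w_k$ solves a periodic heat equation with constant coefficients and smooth data. So $w_k\in C^\infty(\overline Q)$. It vanishes on the four lateral faces, and successive division by the linear factors of $\beta$ shows that $w_k/\beta\in C^\infty(\overline Q)$. If $v(0)=0$, then also $w_k/(t\beta)\in C^\infty(\overline Q)$.

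Tanh networks with one hidden layer approximate every smooth function, together with its derivatives up to any fixed order, uniformly on compact sets [19, Theorem 4.1]. Extend the relevant quotient smoothly, approximate it closely enough in $C^3(\overline Q)$, and multiply by $\beta$ or $t\beta$. ∎

### A hot spot that explodes quickly

Let $\varphi(y)=\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$, and $\varphi=0$ elsewhere. Then $\varphi(0)=1$. In the unit disc, $0\le\varphi\le1-|y|^2$ and $|\nabla\varphi|\le C|y|$.

**Lemma B.1.** *Let $\lambda$ be sufficiently small and let $B(x_*,2\lambda)\subset\Omega$. There is $H$ with*

$$
2\le H\le C\log(1/\lambda),\qquad e^H\le CH\lambda^{-2},
$$

*such that $\psi=H\varphi((\cdot-x_*)/\lambda)$ satisfies $\tau(\psi)\le\lambda^2$.*

*Proof.* We use Jensen's inequality in the manner of Kaplan [23]. There is $C_3\ge1$ such that $\|L\psi\|_\infty\le C_3H\lambda^{-2}$ for every $H>0$. Define $H\ge2$ and $\bar t$ by

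$$
\frac{e^H}H=\frac{6C_3}{\sigma\lambda^2},\qquad\bar t=\frac{\lambda^2}{C_3H}\le\lambda^2 .
$$

The stated bounds on $H$ follow, since $e^H/H\ge e^{H/2}$. Also $S(\bar t)\psi(x_*)\ge H-\bar t\,\|L\psi\|_\infty\ge H-1$.

Suppose that $\tau(\psi)>\bar t$, and put $y(t)=[S(\bar t-t)\Phi_t\psi](x_*)$. By Duhamel's formula, $y$ is nondecreasing, so $y\ge H-1\ge1$. The kernel of $S$ has mass at most one, and $z\mapsto e^z-1$ is convex and vanishes at zero. Jensen's inequality therefore gives

$$
y'=\sigma\big[S(\bar t-t)e^{\Phi_t\psi}\big](x_*)\ge\sigma(e^y-1)\ge\tfrac\sigma2e^y .
$$

Integration yields $\bar t\le(2/\sigma)e^{1-H}=(e/3)\,\bar t$, a contradiction. ∎

### Proof of Theorem 5.1

*Parts (a) and (b).* Choose points $x_n$ with $\lambda_n=\rho(x_n)/2\to0$. In case (a), also require $\mathcal I_V(x_n)\to0$. Let $\psi_n$ and $H_n$ be given by Lemma B.1, and put $s_n=t_0+\lambda_n^2$. Take $\theta_n$, $z_n$ and $U$ from Proposition 4.4.

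Define $\tilde v_n\in\mathcal X$ by

$$
\tilde v_n(t)=\begin{cases}u(t),&0\le t\le t_0,\\ u(t)+\vartheta_n(t)\psi_n,&t_0\le t\le s_n,\\ z_n(t),&s_n\le t\le T,\end{cases}\qquad\vartheta_n(t)=\theta_n\frac{t-t_0}{\lambda_n^2}.
$$

It has zero initial and boundary values. We now drop the index $n$. The residual vanishes outside $B\times(t_0,t_0+\lambda^2)$, where $B=B(x,\lambda)$. On that set $0\le\vartheta\le1$, and

$$
R=\theta\lambda^{-2}\psi+\vartheta L\psi-\sigma e^u(e^{\vartheta\psi}-1).
$$

The quantities $\|u(t)\|_\infty$ and $\|\nabla u(t)\|_2$ are bounded on $[0,T]$. Moreover,

$$
\|\nabla e^{\vartheta\psi}\|_2^2\le Ce^{2H}H^2\int_{\mathbb R^2}|y|^2e^{-2H|y|^2}dy\le Ce^{2H}.
$$

We also have $\|\nabla\psi\|_2\le CH$, $\|\nabla L\psi\|_2\le CH\lambda^{-2}$ and $e^H\le CH\lambda^{-2}$. Therefore

$$
\|R(t)\|_2\le CH\lambda^{-1},\qquad\|\nabla R(t)\|_2\le CH\lambda^{-2}.
$$

The time interval has length $\lambda^2$, so

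$$
\ell_V(\tilde v)\le CH\big(\lambda^{-1}\|V\|_{L^\infty(B)}+\|\nabla V\|_{L^\infty(B)}\big)\le C\,\mathcal I_V(x),
$$

$$
\|VR\|_{L^2(Q)}\le CH\|V\|_{L^\infty(B)}\le C\lambda\log(1/\lambda).
$$

Thus the relevant loss tends to zero in each case. Lemma 3.1 provides fully exact networks $v_n$ with

$$
\|v_n-\tilde v_n\|_{L^\infty(Q)}+\|R(v_n)-R(\tilde v_n)\|_*\le1/n .
$$

These networks have the required properties.

If $V\in C^{1,\alpha}(\overline\Omega)$, then $\nabla V(0)=0$, because $V$ vanishes on two perpendicular sides. Hence $\mathcal I_V(2\lambda,2\lambda)\le C\lambda^\alpha\log(1/\lambda)\to0$, and (a) applies.

*Part (c).* Center $\psi_n$ at $(\frac12,\frac12)$, let $\lambda_n\to0$, and apply Proposition 4.4 with $s_n=0$. The functions $z_n$ have zero residual. By interpolation,

$$
\|z_n(0)\|_{H^s}\le C\|\psi_n\|_2^{1-s}\|\psi_n\|_{H^1}^s\le C\lambda_n^{1-s}\log(1/\lambda_n)\to0 .
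$$

Lemma 3.1 again provides the networks.

In all three cases, $\liminf\|v_n-u\|_{L^2(Q)}\ge\|U-u\|_{L^2(\Omega\times I)}>0$ for any compact interval $I\subset(t_0,T)$ of positive length. ∎

## Appendix C. Error Estimation

### Proof of Theorem 5.2

Write $R=R(v)$ and $\omega=\log(1/\rho)\ge\log2$. Put

$$
w_1(t)=\int_0^tS(t-t')R(t')\,dt',\qquad w_2(t)=S(t)v(0),\qquad w=w_1+w_2 .
$$

*Step 1: a logarithmic pointwise bound.* We claim that

$$
|w_1(x,t)|\le C_4\eta\,\omega(x). \tag{C.1}
$$

Let $f(y)=\|V(y)R(y,\cdot)\|_{L^2(0,T)}$. Then $f\in H^1(\Omega)$, with $|\nabla f(y)|\le\|\nabla(VR)(y,\cdot)\|_{L^2(0,T)}$. By (8) and the lower bound on $V$,

$$
\|\nabla f\|_2+\|f/\rho\|_2\le C\eta,\qquad\|R(y,\cdot)\|_{L^2(0,T)}\le C\,\frac{\omega(y)f(y)}{\rho(y)}.
$$

Fix $x$, and put $r=\rho(x)$ and $d=|x-y|$. Compare the kernel $G$ of $S$ with the Dirichlet heat kernel of the half-plane bounded by the side nearest to $x$. This gives

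$$
G(x,y,t)\le Ct^{-1}e^{-d^2/4t}\min\{1,\ r(r+d)/t\}.
$$

Hence $\|G(x,y,\cdot)\|_{L^2(0,\infty)}$ is at most $C/d$. When $d\ge r/2$, it is also at most $Cr/d^2$.

On $B=B(x,r/2)$, we have $r/2\le\rho\le3r/2$ and $\omega\le2\omega(x)$. The Cauchy–Schwarz inequality in time therefore gives

$$
|w_1(x,t)|\le\frac{C\omega(x)}r\int_B\frac fd\,dy+C\int_{\Omega\setminus B}\frac{r\,\omega}{d^2}\,\frac f\rho\,dy. \tag{C.2}
$$

For the first integral, Hölder's inequality and the scaled Sobolev inequality yield

$$
\int_B\frac fd\,dy\le Cr^{1/2}\|f\|_{L^4(B)}\le Cr\big(\|f/\rho\|_2+\|\nabla f\|_2\big)\le Cr\eta .
$$

For the second integral, let $r'\ge r$. We have $\omega(y)\le\omega(x)+\log_+(r'/\rho(y))$. Also, the part of $\Omega\cap B(x,r')$ on which $\rho<h$ has area at most $8r'h$. It follows that

$$
\int_{\Omega\cap B(x,r')}\omega^2\,dy\le Cr'^2\omega(x)^2 .
$$

Summing over the annuli with outer radii $r'=2^jr$, $j\ge0$, gives

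$$
\int_{\Omega\setminus B}r^2d^{-4}\omega^2\,dy\le C\omega(x)^2 .
$$

By the Cauchy–Schwarz inequality, the second term of (C.2) is at most $C\eta\,\omega(x)$. This proves (C.1).

*Step 2: exponential integrability.* By (4), $\|\nabla w_2(t)\|_2\le C\eta$. Choose $\eta_0\le1$ with $8C_4\eta_0\le1/2$. Then (C.1) and (6) give

$$
\int e^{4|w(t)|}\le\Big(\int\rho^{-1/2}\Big)^{1/2}\Big(\int e^{8|w_2(t)|}\Big)^{1/2}\le C .
$$

Also $\|w(t)\|_4\le C\eta$. Since $|e^w-1|\le|w|e^{|w|}$, we obtain

$$
\|e^{w(t)}-1\|_2\le C\eta\qquad(0\le t\le T). \tag{C.3}
$$

*Step 3: the nonlinear remainder.* The function $z=v-u-w$ satisfies

$$
z(t)=\sigma\int_0^tS(t-t')(e^v-e^u)(t')\,dt',\qquad e^v-e^u=e^u\big(e^z(e^w-1)+e^z-1\big).
$$

It is continuous in time with values in $L^\infty$, and $z(0)=0$. As long as $\|z\|_\infty\le1$, inequality (C.3) gives

$$
\|z(t)\|_\infty\le C\eta+C\int_0^t(t-t')^{-1/2}\|z(t')\|_\infty\,dt' .
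$$

The singular Gronwall inequality yields $\|z(t)\|_\infty\le C\eta$ on that interval. Decrease $\eta_0$ so that $C\eta_0\le1/2$. By continuity, the bound then holds on all of $[0,T]$. In particular,

$$
\|(e^v-e^u)(t)\|_2\le C\eta .
$$

If $v(0)=0$, then $v-u=w_1+z$, and the pointwise estimate follows.

*Step 4: the energy estimate.* By Hardy's inequality, (8) and the boundedness of $\rho\omega$,

$$
\|R\|_{L^2(0,T;H^{-1})}\le C\|\rho R\|_{L^2(Q)}\le C\|VR/\rho\|_{L^2(Q)}\le C\eta .
$$

Test the equation $(v-u)_t+L(v-u)=\sigma(e^v-e^u)+R$ with $v-u$ in $L^2(dm)$. Together with Step 3 and $\|v(0)\|_2\le\eta$, this gives $\|v-u\|_E\le C\eta$.

For the unweighted loss, (4) gives $\|\nabla w(t)\|_2\le C\eta$ directly. Then (C.3) follows from (6). Step 3 is unchanged, and the $H^{-1}$ bound in Step 4 is immediate. ∎
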